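# A Counting Proof of the Sample Complexity Lower Bound for Noise-Tolerant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Aslam and Decatur that PAC learning with classification noise of rate $\eta$ requires $\Omega\left(\frac{\log(1/\delta)}{\varepsilon(1-2\eta)^2}\right)$ examples. The proof rests on one identity and the pigeonhole principle. It uses no binomial tail bound, no distance or divergence between distributions, and neither the Cauchy–Schwarz inequality nor Jensen's. It improves the constant in the original theorem and covers every noise rate below $1/2$. The same identity yields Simon's bound in terms of the VC-dimension, so we also obtain a self-contained proof of the combined bound $\Omega\left(\frac{\mathrm{VC}(\mathcal F)+\log(1/\delta)}{\varepsilon(1-2\eta)^2}\right)$.

**Keywords:** Computational Learning Theory, PAC Learning, Classification Noise, Sample Complexity, Lower Bounds

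## 1 Introduction

This paper concerns the number of examples needed to learn from unreliable labels. In Valiant's PAC model [18], a learner sees random examples labelled by an unknown function from a known class $\mathcal F$. With probability at least $1-\delta$, it must produce a hypothesis whose error is at most $\varepsilon$. In the classification noise model of Angluin and Laird [2], each label is flipped independently with probability $\eta<1/2$ before the learner sees it.

Without noise, Blumer *et al.* [7] and Ehrenfeucht *et al.* [9] showed that $\Omega\big(\frac{\mathrm{VC}(\mathcal F)+\log(1/\delta)}{\varepsilon}\big)$ examples are needed. Noise multiplies both terms by $1/(1-2\eta)^2$. Simon [17] proved this for the first term, and Aslam and Decatur [5] for the second. The main theorem of [5] states that $\frac{1}{100\varepsilon(1-2\eta)^2}\ln\frac1{5\delta}$ examples do not suffice when $\mathrm{VC}(\mathcal F)\ge2$, $\varepsilon\le1/3$, $\delta<1/20$ and $\eta\ge29/60$.

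The known approaches to that theorem start from two targets that differ on one rare instance, and show that the two are hard to tell apart. Aslam and Decatur isolate a set of typical samples by four binomial tail estimates and bound a likelihood ratio on that set. One can instead use the coin-tossing lemma of Anthony and Bartlett [3, Lemma 5.1], which relies on Slud's comparison of binomial and normal tails. A third way is to compute a Kullback–Leibler divergence and apply the Bretagnolle–Huber inequality [8], as in [15, Corollary 6]. Gentile and Helmbold [10] develop a general information-theoretic method for lower bounds under noise.

The shortest self-contained argument we know of uses the Bhattacharyya coefficient, or Hellinger affinity [11, 14]. Arunachalam and de Wolf [4, Section 4.3.1] outline its quantum counterpart for this problem. If $P_0$ and $P_1$ are the two sample distributions, the argument has four steps:

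1. Bound the sum of the two failure probabilities below by $\sum\min(P_0,P_1)$.
2. Pass to $\sum\sqrt{P_0P_1}$ by the Cauchy–Schwarz inequality.
3. Factor this sum over the examples.
4. Estimate each factor using $1-2\sqrt{\eta(1-\eta)}\le(1-2\eta)^2$.

We show that counting is enough. Suppose the rare instance appears $N$ times. Each of the $2^N$ strings of labels it can receive has one probability under the target that the learner then picks, and another under the target it rejects. *The product of these two probabilities is the same for every string.* The first probability cannot be large for most strings, so the second cannot be small for most strings, and this forces the learner to err. Section 3 turns this into a proof of the theorem of [5], with $32$ in place of $100$ and for all $\eta<1/2$. Section 3.1 derives Simon's bound from the same identity, and Section 4 shows how little the counting loses.

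Several ingredients are borrowed. The hard distributions are those of [5, 7, 9], up to constants. Conditioning on the number of appearances of an instance is standard [3, 12], and averaging over coordinates in Section 3.1 is Assouad's method [6]. The constant product is implicit in the Bhattacharyya calculation, and Lemma 2 is a special case of the Bhattacharyya bound [11]. The principle that a noisy label is worth at most a clean label seen with probability $(1-2\eta)^2$ appears in much greater generality in [1, 16]. Our contribution is the observation that, after conditioning, the pigeonhole principle can replace the analytic part of the earlier proofs.

## 2 Definitions

Let $\mathcal F$ be a class of $\{0,1\}$-valued functions on an instance space $X$. A finite subset of $X$ is *shattered* if each of its labellings is realized by a member of $\mathcal F$. The largest size of a shattered set is $\mathrm{VC}(\mathcal F)$.

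Given a target $f\in\mathcal F$ and a distribution $D$ on $X$, a *noisy example* is a pair $\langle x,l\rangle$. Here $x$ is drawn from $D$, and $l$ is $f(x)$ flipped with probability $\eta$. All draws and flips are independent. The *error* of a hypothesis $h$ is $\Pr[h(x)\ne f(x)]$ for $x$ drawn from $D$. Hypotheses need not lie in $\mathcal F$. They may be randomized, in which case this probability includes their coins.

A *learner with sample size $m$* is a possibly randomized algorithm that reads $m$ noisy examples and, for every $f$ and $D$, returns a hypothesis of error at most $\varepsilon$ with probability at least $1-\delta$. It may know $\varepsilon$, $\delta$ and $\eta$, and its running time is unrestricted. An algorithm that reads at most $m$ examples can be made to read exactly $m$.

Throughout, we assume
$$0<\varepsilon\le 1/3,\qquad 0<\delta\le 1/20,\qquad 0\le\eta<1/2 .$$
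We write $\gamma=1-2\eta$, so that $4\eta(1-\eta)=1-\gamma^2$, and we take $0^0=1$.

## 3 The General Lower Bound

In this section we prove the following statement, which contains Theorem 1 of [5].

**Theorem 1** *If $\mathrm{VC}(\mathcal F)\ge2$, then every learner for $\mathcal F$ has sample size*
$$m>\frac{1}{32\,\varepsilon(1-2\eta)^2}\ln\frac1{5\delta}.$$

**Proof:** Take a shattered pair $x,y$ and functions $f_0,f_1\in\mathcal F$ with $f_b(x)=0$ and $f_b(y)=b$. Put $q=9\varepsilon/4\le 3/4$, and let $D(y)=q$ and $D(x)=1-q$.

Choose $b$ by a fair coin and run the learner on the target $f_b$. Call the value $h(y)$ of its hypothesis the learner's *guess*. (If $h$ is randomized, take the likelier value, or $0$ in case of a tie.) A wrong guess means that $h$ has error at least $q/2>\varepsilon$. The guess is therefore wrong with probability at most $\delta$.

The following lemma limits how reliable any guess can be.

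**Lemma 1** *Let $b$ be a fair bit, and let $t$ consist of $N$ copies of $b$, each flipped independently with probability $\eta$. For every function $g:\{0,1\}^N\to\{0,1\}$,*
$$\Pr[g(t)\ne b]\ \ge\ \tfrac1{16}(1-\gamma^2)^N .$$

**Proof:** For each string $s\in\{0,1\}^N$, let
$$u_s=\Pr[t=s,\ b\ne g(s)],\qquad v_s=\Pr[t=s,\ b=g(s)].$$
Each bit of $s$ is a true copy for one value of $b$ and a flipped copy for the other. Hence
$$u_sv_s=\tfrac14\big(\eta(1-\eta)\big)^N=\frac{(1-\gamma^2)^N}{4\cdot4^{N}}.\tag{1}$$
The $2^N$ numbers $v_s$ sum to at most $1$, so at least half of them are at most $2/2^N$. For each such $s$, Equation 1 gives $u_s\ge(1-\gamma^2)^N/(8\cdot2^N)$. There are at least $2^N/2$ such strings, and $\Pr[g(t)\neq b]=\sum_s u_s$. ■

Now condition on the $m$ instances in the sample, the labels of the copies of $x$, and the learner's coins. Let $N$ be the number of copies of $y$. Since $f_0(x)=f_1(x)$, the bit $b$ is still fair. The labels of the copies of $y$ are $N$ independently flipped copies of $b$, and the guess is a function of them. Thus Lemma 1 applies. Each instance equals $y$ independently with probability $q$, so averaging gives
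$$16\delta\ \ge\ \mathbf E\big[(1-\gamma^2)^N\big]=\big(1-q+q(1-\gamma^2)\big)^m=(1-q\gamma^2)^m.\tag{2}$$

It remains to solve for $m$. We have $1-z\ge e^{-2z}$ for $0\le z\le3/4$; as the exponential is convex, it suffices to check the two endpoints. Also $16\delta\le4/5$ and $16\,(4/5)^6<5$. Therefore
$$5\delta\ >\ (16\delta)^7\ \ge\ e^{-14q\gamma^2m}\ \ge\ e^{-32\varepsilon\gamma^2m},$$
and taking logarithms finishes the proof. □

### 3.1 The Combined Lower Bound

Aslam and Decatur obtain their combined bound by citing Simon's theorem [17]. We can instead derive that theorem from Equation 1.

**Theorem 2** *If $\mathrm{VC}(\mathcal F)\ge d\ge2$, then every learner for $\mathcal F$ has sample size*
$$m>\frac{d-1}{43\,\varepsilon(1-2\eta)^2}.$$

**Proof:** Let $k=d-1$ and take a shattered set $\{x,y_1,\dots,y_k\}$. Let $D$ give weight $q=3\varepsilon/k$ to each $y_i$ and weight $1-3\varepsilon$ to $x$. Choose independent fair bits $b_1,\dots,b_k$, and run the learner on a target with $f(x)=0$ and $f(y_i)=b_i$ for all $i$.

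Let $R\in[0,1]$ be the fraction of the $y_i$ that the hypothesis $h$ gets wrong, averaged over the coins of $h$ if it has any. The error of $h$ is at least $3\varepsilon R$, so $R\le1/3$ with probability at least $1-\delta$. Thus $\mathbf E[R]\le\frac13+\frac23\delta\le\frac{11}{30}$, and for some $i$,
$$w:=\Pr[h(y_i)\ne b_i]\le\tfrac{11}{30}.$$

For error probabilities this large we need a sharper form of Lemma 1.

**Lemma 2** *In the setting of Lemma 1, the probability $W=\Pr[g(t)\ne b]$ satisfies $(1-2W)^2\le\gamma^2N$.*

**Proof:** By the Cauchy–Schwarz inequality and Equation 1,
$$1-(1-2W)^2=4\Big(\sum_su_s\Big)\Big(\sum_sv_s\Big)\ge4\Big(\sum_s\sqrt{u_sv_s}\Big)^2=(1-\gamma^2)^N\ge1-\gamma^2N.\quad\blacksquare$$

Condition on the instances in the sample, the labels of all instances other than $y_i$, and the coins of the learner and its hypothesis. These are jointly independent of $b_i$. As before, $h(y_i)$ becomes a function of $N$ independently flipped copies of $b_i$, where $N$ counts the copies of $y_i$. Let $W$ be the conditional probability that $h(y_i)\ne b_i$. Then $w=\mathbf E[W]$, and Lemma 2 gives
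$$\frac{16}{225}\le(1-2w)^2\le\mathbf E\big[(1-2W)^2\big]\le\gamma^2\,\mathbf E[N]=\frac{3\varepsilon\gamma^2m}{k}.$$
The theorem follows because $675/16<43$. □

Lemma 2 serves only to improve the constant and to allow all $\varepsilon\le1/3$. For $\varepsilon\le1/160$, counting suffices here too. Take $q=160\varepsilon/k$ and $D(x)=1-160\varepsilon$ in the proof above. Then some $i$ has $w\le\frac1{160}+\delta\le\frac9{160}$, while Lemma 1 gives $w\ge\frac1{16}(1-q\gamma^2)^m\ge\frac1{16}(1-q\gamma^2m)$. Hence $m\ge k/(1600\,\varepsilon\gamma^2)$.

Theorems 1 and 2 together give Theorem 3 of [5] with an explicit constant.

**Theorem 3** *If $\mathrm{VC}(\mathcal F)=d\ge2$, then every learner for $\mathcal F$ has sample size*
$$m>\frac{d-1+\ln\frac1{5\delta}}{75\,\varepsilon(1-2\eta)^2}=\Omega\left(\frac{\mathrm{VC}(\mathcal F)}{\varepsilon(1-2\eta)^2}+\frac{\log(1/\delta)}{\varepsilon(1-2\eta)^2}\right).$$

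**Proof:** Add the inequalities $\ln\frac1{5\delta}<32\varepsilon\gamma^2m$ and $d-1<43\varepsilon\gamma^2m$. For the asymptotic form, use $d-1\ge d/2$ and $\ln\frac1{5\delta}\ge\frac13\ln\frac1\delta$. □

## 4 Optimality of the General Lower Bound

Equation 1 also shows that the pigeonhole step loses only a constant factor in the sample size. In Lemma 1, let $g$ be the majority vote, with ties broken arbitrarily. Then $u_s\le v_s$ for every $s$, so
$$\Pr[g(t)\ne b]\le\sum_s\sqrt{u_sv_s}=\tfrac12(1-\gamma^2)^{N/2}\le\tfrac12\big(1-\gamma^2/2\big)^N .$$
Now average over $N$ as in Equation 2. In the experiment used to prove Theorem 1, the least achievable probability of a wrong guess lies between
$$\tfrac1{16}(1-q\gamma^2)^m\qquad\text{and}\qquad\tfrac12\big(1-q\gamma^2/2\big)^m .$$

The optimality of Theorem 3 as a general bound is already known. Laird [13] showed that minimizing disagreements learns any finite class from $O\big(\frac{\log(|\mathcal F|/\delta)}{\varepsilon(1-2\eta)^2}\big)$ noisy examples. This matches Theorem 3 whenever $\log|\mathcal F|=O(\mathrm{VC}(\mathcal F))$. Aslam and Decatur [5, Theorem 4] showed that, for the symmetric Boolean functions, this sample size is attained in polynomial time with hypotheses from the class itself.
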